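# When a skew kernel forces an invex vector optimization problem to be convex

Claude

*Autonomous unpublished manuscript*

**Abstract** Minty type variational-like inequalities are commonly applied to vector optimization through a skew kernel $\eta$. We study how much nonconvexity is compatible with invexity with respect to such a kernel. Let the objectives be locally Lipschitz and invex on a closed invex set $K\subseteq\mathbb R^n$, and let either $K$ be convex or $\eta$ be continuous in its second argument. We prove that if one section $\{x\in K:f(x)\le a\}$ is nonempty and bounded, then all sections are bounded and all strictly feasible sections have the same convexity defect. Consequently, if one nonempty section is bounded and convex, in particular if there is a strict efficient solution, then $K$ and all the objectives are convex. For convex $K$, a strict local efficient solution suffices. Condition C is not assumed. We also obtain a convexity theorem for bounded functions on bounded convex sets, open or closed, in Banach spaces.

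**Keywords** Vector optimization problems · Vector variational-like inequalities · Invexity · Skew kernel · Convexity · Clarke's generalized subdifferential

## 1 Introduction

Giannessi [12] characterized the efficient solutions of a differentiable convex vector optimization problem (in short, VOP) by a vector variational inequality of Minty type. To reach nonconvex problems, later authors replaced the difference $y-x$ by a kernel $\eta(y,x)$, as in Hanson's notion of invexity [13]. Yang and Yang [21] treated differentiable pseudoinvex objectives. Rezaie and Zafarani [19] and Al-Homidan and Ansari [1] studied nonsmooth problems under invexity assumptions. Ansari, Rezaie and Zafarani [3] treated nonsmooth pseudoinvex objectives, with a kernel that is skew, is continuous in its second argument and satisfies Condition C of Mohan and Neogy [17]. Skewness, that is, $\eta(x,y)=-\eta(y,x)$, recurs in this literature because it is the property that makes an efficient solution solve the Minty inequality.

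One would therefore like to know which nonconvex problems admit a skew kernel. Without restrictions on the kernel, a differentiable function is invex exactly when its stationary points are global minimizers [4,8]. Martínez-Legaz [16] characterized the finite families that have a common kernel. Nishioka [18] showed that nonnegative multiples of $y-x$ give exactly the pseudoconvex functions, and proposed classifying invex functions by the structure of their kernels. Zălinescu [22] questioned how much generality the theory really contains. None of these works determines the effect of skewness.

In this paper, we show that skewness is a strong restriction. We consider locally Lipschitz objectives that are invex with respect to a skew kernel on a closed invex set $K\subseteq\mathbb R^n$. When $K$ is convex, nothing more is required of the kernel. Otherwise we impose the continuity assumption of [3]. We introduce a number that measures the nonconvexity of a compact set. Provided that one section of (VOP) is nonempty and bounded, we prove that this number is the same for all strictly feasible sections (Theorem 1).

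It follows that a single nonempty bounded convex section makes the whole problem convex (Theorem 2). So does a single strict local efficient solution when $K$ is path connected (Theorem 3). For example, a locally Lipschitz function on $\mathbb R^n$ with a strict local minimizer is invex with respect to some skew kernel if and only if it is convex. Theorem 4 gives convexity of bounded skew-invex functions on bounded convex invex sets, open or closed, in a Banach space. Examples show that the main hypotheses cannot be dropped and that invexity cannot be weakened to pseudoinvexity.

Several ingredients of the proofs are classical. Fenchel [11] and Crouzeix [9] used the concavity of the support functions of sublevel sets to recognize convex functions among quasiconvex ones. Here the main difficulty is that the sections are not known to be convex. We overcome it by transporting continuous families of points from one section to another and applying Brouwer's theorem. Local deformations are composed as in nonsmooth critical point theory [7]. Theorem 4 uses a comparison with the convex envelope, in the spirit of Alvarez, Lasry and Lions [2].

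## 2 Preliminaries

Unless otherwise specified, $K$ is a nonempty subset of $\mathbb R^n$, $\eta:K\times K\to\mathbb R^n$ is a map, and $f=(f_1,\dots,f_\ell)$ is locally Lipschitz on an open set containing $K$. For $a,b\in\mathbb R^\ell$, the relations $a\le b$ and $a<b$ are required to hold in every component. We put $\mathbf 1=(1,\dots,1)$.

The closed unit ball of $\mathbb R^n$ is denoted by $B$, and the metric projection onto a nonempty closed convex set $C$ by $P_C$. The support function of a nonempty set $A$ is $h_A(p)=\sup_{x\in A}\langle p,x\rangle$.

We study the problem

$$\text{(VOP)}\qquad \text{Minimize } f(x)\quad\text{subject to } x\in K .$$

Its *sections* and its set of *strictly feasible levels* are

$$S(a)=\{x\in K:f(x)\le a\},\qquad \Omega=\{a\in\mathbb R^\ell: f(x)<a\text{ for some }x\in K\}.$$

The set $\Omega$ is open.

**Definition 1** A point $\bar x\in K$ is called

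(a) an *efficient solution* if $f$ is constant on $S(f(\bar x))$;

(b) a *strict efficient solution* if $S(f(\bar x))=\{\bar x\}$;

(c) a *strict local efficient solution* if $\bar x$ is an isolated point of $S(f(\bar x))$.

For $\ell=1$, (b) describes a unique minimizer and (c) a strict local minimizer.

For a locally Lipschitz function $g$, Clarke's directional derivative is

$$g^\circ(x;v)=\limsup_{y\to x,\ \tau\downarrow0}\frac{g(y+\tau v)-g(y)}{\tau}.$$

We use the following facts from [6, Chapter 2]. The function $g^\circ$ is upper semicontinuous in $(x,v)$. It is continuous and sublinear in $v$, and $g^\circ(x;\cdot)$ is the support function of Clarke's subdifferential $\partial^cg(x)$. Also $\partial^c(-g)=-\partial^cg$. The Lipschitz property gives

$$\limsup_{j\to\infty}\frac{g(x_j+\tau_jv_j)-g(x_j)}{\tau_j}\le g^\circ(x;v)\quad\text{if }x_j\to x,\ v_j\to v,\ \tau_j\downarrow0. \tag{1}$$

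We write $f^\circ=(f_1^\circ,\dots,f_\ell^\circ)$.

**Definition 2** In the following, the conditions are required for all $x,y\in K$.

(a) The kernel $\eta$ is *skew* if $\eta(x,y)=-\eta(y,x)$.

(b) The set $K$ is *invex* w.r.t. $\eta$ if $x+t\eta(y,x)\in K$ for all $t\in[0,1]$.

(c) A locally Lipschitz function $g$ is *invex* w.r.t. $\eta$ on $K$ if $g^\circ(x;\eta(y,x))\le g(y)-g(x)$.

(d) It is *pseudoinvex* w.r.t. $\eta$ on $K$ if $g(y)<g(x)$ implies $g^\circ(x;\eta(y,x))<0$.

These are the notions of [3], written in terms of $g^\circ$. The next quantity measures how well support points of a set can be chosen continuously.

**Definition 3** The *convexity defect* of a nonempty compact set $A\subseteq\mathbb R^n$ is

$$\nu(A)=\inf_\sigma\ \max_{p\in B}\ \big[h_A(p)-\langle p,\sigma(p)\rangle\big],$$

where the infimum is taken over all continuous maps $\sigma:B\to A$.

The following lemma is the Hartman–Stampacchia theorem [14] for a ball.

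**Lemma 1** *For every continuous map $G:B\to\mathbb R^n$ there is $p\in B$ with $\|G(p)\|=\langle p,G(p)\rangle$.*

*Proof* By Brouwer's theorem, $p=P_B(p+G(p))$ for some $p\in B$. Hence $\langle G(p),q-p\rangle\le0$ for all $q\in B$. Take the maximum over $q$. □

**Lemma 2** *Let $A\subseteq A'$ be nonempty compact subsets of $\mathbb R^n$.*

(a) *$\operatorname{dist}(z,A)\le\nu(A)\le\operatorname{diam}A$ for every $z\in\operatorname{conv}A$.*

(b) *$\nu(A)=0$ if and only if $A$ is convex.*

(c) *$\nu(A')\le\nu(A)+\max_{x\in A'}\operatorname{dist}(x,A)$.*

*Proof* (a) For a continuous $\sigma:B\to A$, Lemma 1 gives $p\in B$ with

$$\|z-\sigma(p)\|=\langle p,z-\sigma(p)\rangle\le h_A(p)-\langle p,\sigma(p)\rangle .$$

This proves the first inequality. A constant map $\sigma$ gives the second.

(b) If $\nu(A)=0$, then $A$ is convex by (a). If $A$ is convex, put $\sigma(p)=P_A(\lambda p)$ with $\lambda>0$. For $x\in A$ we have $\langle p,x-\sigma(p)\rangle\le\lambda^{-1}\langle\sigma(p),x-\sigma(p)\rangle$. The right side tends to zero uniformly as $\lambda\to\infty$.

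(c) Every map into $A$ is a map into $A'$, and $h_{A'}\le h_A+\max_{x\in A'}\operatorname{dist}(x,A)$ on $B$. □

## 3 Skew kernels and the sections of a vector optimization problem

Throughout this section, we make the following assumptions.

(A1) The kernel $\eta$ is skew, and $K,f_1,\dots,f_\ell$ are invex w.r.t. $\eta$.

(A2) Either $K$ is convex, or $x\mapsto\eta(y,x)$ is continuous on $K$ for each $y\in K$.

(A3) Every section $S(a)$ is closed in $\mathbb R^n$.

Assumption (A3) holds whenever $K$ is closed. It implies that $\{(x,a):x\in S(a)\}$ is closed. Indeed, if $x_j\in S(a_j)$ and $(x_j,a_j)\to(x,a)$, then $x\in S(a+\mathbf 1)\subseteq K$, and $f(x)\le a$ by continuity.

For $x\in K$ and $b\in\mathbb R^\ell$, define the convex set

$$V(x,b)=\big\{v\in\operatorname{conv}\{\eta(y,x):y\in K\}:\ f^\circ(x;v)<b-f(x)\big\}.$$

If $f(y_0)<b$ and $y\in S(b)$, then $(1-\varepsilon)\eta(y,x)+\varepsilon\eta(y_0,x)\in V(x,b)$ for $0<\varepsilon\le1$, by invexity and sublinearity. Therefore,

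$$V(x,b)\ne\emptyset\quad\text{and}\quad\eta(y,x)\in\operatorname{cl}V(x,b)\qquad\text{for all }x\in K,\ b\in\Omega,\ y\in S(b). \tag{2}$$

We first turn these directions into continuous deformations.

**Lemma 3** *Let $Q$ be a compact subset of $K\times\mathbb R^\ell\times\mathbb R^n\times\mathbb R$ and let $M>0$. Suppose that for each $q=(x,b,p,\beta)\in Q$ there is $v\in V(x,b)$ with $\|v\|<M$ and $\langle p,v\rangle>\beta$. Then there exist $\tau_0\in(0,1]$ and a continuous map $\Psi:Q\times[0,\tau_0]\to K$ such that $\Psi(q,0)=x$ and, for $0<\tau\le\tau_0$,*

$$f(\Psi(q,\tau))<(1-\tau)f(x)+\tau b,\quad \|\Psi(q,\tau)-x\|<\tau M,\quad \langle p,\Psi(q,\tau)-x\rangle>\tau\beta. \tag{3}$$

*Proof* Call a continuous map $w:K\to\mathbb R^n$ a *feasible field* if $u+tw(u)\in K$ for all $u\in K$ and $t\in[0,1]$. Each vector $\eta(y,x)$ is the value at $x$ of a feasible field. Indeed, we take $w(u)=x+\eta(y,x)-u$ if $K$ is convex, and $w(u)=\eta(y,u)$ otherwise.

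Thus, for each $q\in Q$, some convex combination of feasible fields has a value $v$ at $x$ that satisfies

$$f^\circ(x;v)<b-f(x),\qquad\|v\|<M,\qquad\langle p,v\rangle>\beta. \tag{4}$$

By upper semicontinuity, the same combination works on a neighborhood of $q$. The inequalities (4) define a convex set of vectors $v$. A finite partition of unity on $Q$ therefore gives feasible fields $w_1,\dots,w_m$ and continuous functions $c_k:Q\to[0,1]$ such that $v(q)=\sum_kc_k(q)w_k(x)$ satisfies (4) for every $q\in Q$.

For $\tau\in[0,1]$, put

$$u_0=x,\qquad u_k=u_{k-1}+\tau c_k(q)w_k(u_{k-1}),\qquad\Psi(q,\tau)=u_m .$$

All these points lie in $K$. Moreover, $\Psi(q,\tau)=x+\tau v(q,\tau)$, where $v(q,\tau)=\sum_kc_k(q)w_k(u_{k-1})$ is continuous and $v(q,0)=v(q)$.

If no suitable $\tau_0$ existed, one of the finitely many scalar inequalities in (3) would fail along sequences $q_j\to q\in Q$ and $\tau_j\downarrow0$. Dividing by $\tau_j$ and using (1), we would contradict (4) for $v(q)$. □

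Taking a one-point set $Q$, we obtain the following special case.

**Remark 1** Let $x\in S(a)$, $v\in V(x,b)$ and $\beta<\langle p,v\rangle$. For small $\tau>0$ there are points $x_\tau\in K$, converging to $x$ as $\tau\downarrow0$, with

$$f(x_\tau)<a+\tau(b-a),\qquad\langle p,x_\tau-x\rangle>\tau\beta.$$

In particular, if $a\in\Omega$, then by (2) every point of $S(a)$ is a limit of points of $K$ at which $f<a$.

Since the sections are not yet known to be bounded, we localize their support functions.

**Definition 4** Let $a(r)=a+rd$, $r\in\mathbb R$, where $a,d\in\mathbb R^\ell$. Let $J$ be an open interval and $D\subseteq\mathbb R^n$ an open ball. The triple $(a(\cdot),J,D)$ is *admissible* if, for every $r\in J$, we have $a(r)\in\Omega$ and $S(a(r))$ meets $D$ but not its boundary $\operatorname{bd}D$. In this case we put

$$h(p,r)=\max\{\langle p,x\rangle:x\in S(a(r))\cap D\},\qquad R=\sup_{x\in D}\|x\|.$$

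The set $S(a(r))\cap D$ is compact, so the maximum is attained. The function $h(\cdot,r)$ is Lipschitz with constant $R$ and vanishes at $0$.

**Remark 2** Suppose that $S(a)$ meets $D$ and that $S(a+t\mathbf 1)$ misses $\operatorname{bd}D$ for some $t\ge0$. The nested compact sets $S(a+T\mathbf 1)\cap\operatorname{bd}D$, $T>t$, have empty intersection. Hence they are empty for all $T>t$ close to $t$. For such $T$, the triple $(a+r\mathbf 1,(0,T),D)$ is admissible.

Skewness enters this section only through the next lemma.

**Lemma 4** *Let $(a(\cdot),J,D)$ be admissible.*

(a) *The function $h$ is continuous on $\mathbb R^n\times J$, and $h(p,\cdot)$ is concave for every $p$.*

(b) *Let $s\in J$, let $r\ne s$ be a real number with $a(r)\in\Omega$, and let $x\in S(a(r))$. If $c$ is a supergradient of $h(p,\cdot)$ at $s$, then*

$$h_{V(x,a(s))}(p)\ge c\,(s-r).$$

*Proof* Fix $p$. The function $h(p,\cdot)$ is upper semicontinuous by compactness and (A3). By Remark 1, a maximizer for $h(p,r)$ can be approximated by points $x'\in K\cap D$ with $f(x')<a(r)$. Each such point belongs to $S(a(r'))$ for all $r'$ near $r$. Hence $h(p,\cdot)$ is also lower semicontinuous. The Lipschitz bound in $p$ gives joint continuity.

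Let $s,r,x$ be as in (b), and let $y$ be a maximizer for $h(p,s)$. We claim that, for any real number $c$,

$$h(p,s+\tau(r-s))\le h(p,s)+c\tau(r-s)\ \text{ for all small }\tau>0\quad\Longrightarrow\quad\langle p,\eta(x,y)\rangle\le c(r-s). \tag{5}$$

Let $\beta<\langle p,\eta(x,y)\rangle$. By (2), some $v\in V(y,a(r))$ satisfies $\langle p,v\rangle>\beta$. For small $\tau>0$, Remark 1 gives $y_\tau\in S(a(s+\tau(r-s)))\cap D$ with $\langle p,y_\tau\rangle>h(p,s)+\tau\beta$. Thus $\beta<c(r-s)$, which proves (5).

Suppose that $h(p,\cdot)$ is not concave. Then there are $r_1<r_0<r_2$ in $J$ and an affine function $L$, of slope $c_0$, such that $\varphi=h(p,\cdot)-L$ satisfies

$$\varphi(r_1)=\varphi(r_2)=0>\varphi(r_0).$$

Fix a small $\kappa>0$. Then $\varphi(u)+\kappa u$ attains its maximum on $[r_1,r_0]$ at some $s<r_0$, and $\varphi(u)-\kappa u$ attains its maximum on $[r_0,r_2]$ at some $r>r_0$. Let $y$ and $x$ be maximizers for $h(p,s)$ and $h(p,r)$, respectively. Applying (5) at $s$ and at $r$, we get

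$$\langle p,\eta(x,y)\rangle\le(c_0-\kappa)(r-s),\qquad\langle p,\eta(y,x)\rangle\le(c_0+\kappa)(s-r).$$

Since $\eta$ is skew, the sum of these inequalities is $0\le-2\kappa(r-s)$, a contradiction. This proves (a).

For (b), let $y$ be a maximizer for $h(p,s)$. By (2), skewness and (5),

$$h_{V(x,a(s))}(p)\ge\langle p,\eta(y,x)\rangle=-\langle p,\eta(x,y)\rangle\ge c(s-r).\qquad\square$$

The following lemma is the main step. It applies in both directions along the line of levels.

**Lemma 5** *Let $(a(\cdot),J,D)$ be admissible, let $s,t\in J$ and let $\varepsilon>0$. For every continuous map $\sigma:B\to S(a(s))$ there is a continuous map $\tilde\sigma:B\to S(a(t))$ such that*

$$\langle p,\tilde\sigma(p)-\sigma(p)\rangle\ge h(p,t)-h(p,s)-\varepsilon\quad\text{for all }p\in B. \tag{6}$$

*Proof* The case $s=t$ is trivial. Reversing the parametrization if necessary, we assume that $s<t$. Fix $\delta>0$ with $t+2\delta\in J$, and put

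$$\beta(p,r)=h(p,r+2\delta)-h(p,r+\delta),\qquad r\in[s,t].$$

The function $\beta(\cdot,r)$ is Lipschitz with constant $2R$ and vanishes at $0$.

*Step 1: directions of bounded length.* Let $r\in[s,t]$, $x\in S(a(r))$ and $W=\operatorname{cl}V(x,a(r+\delta))$. A supergradient $c$ of $h(p,\cdot)$ at $r+\delta$ satisfies $c\delta\ge\beta(p,r)$. Hence Lemma 4(b) gives

$$h_W(p)\ge\beta(p,r)\quad\text{for all }p\in\mathbb R^n.$$

Fix $\lambda>R^2/\delta^2$. For $p\in B$, let $v=P_W(\lambda p)$. The vector $p-v/\lambda$ is an outer normal to $W$ at $v$, so

$$\langle p,v\rangle-\frac{\|v\|^2}{\lambda}=h_W\Big(p-\frac v\lambda\Big)\ge\beta(p,r)-\frac{2R\|v\|}{\lambda}. \tag{7}$$

It follows that $\langle p,v\rangle\ge\beta(p,r)-R^2/\lambda>\beta(p,r)-\delta^2$.

For $p=0$, (7) gives $\|P_W(0)\|\le2R$. Since $P_W$ is nonexpansive, $\|v\|\le\lambda+2R$ for every $p\in B$. Put $M=\lambda+2R+1$. By approximation, there is $v'\in V(x,a(r+\delta))$ with

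$$\|v'\|<M,\qquad\langle p,v'\rangle>\beta(p,r)-\delta^2.$$

The constant $M$ does not depend on $x$, $r$ or $p$.

*Step 2: iteration.* Put $\Theta=(t-s)/\delta$ and $\rho=\max_{p\in B}\|\sigma(p)\|+M\Theta$. By Step 1, Lemma 3 applies to the compact set

$$Q=\big\{(x,a(r+\delta),p,\beta(p,r)-\delta^2):\ r\in[s,t],\ x\in S(a(r)),\ \|x\|\le\rho,\ p\in B\big\}.$$

Take an integer $N$ with $\tau:=\Theta/N\le\tau_0$, and put $r_k=s+k\tau\delta$, so that $r_N=t$. Define $\sigma_0=\sigma$ and, for $0\le k<N$,

$$\sigma_{k+1}(p)=\Psi\big((\sigma_k(p),a(r_k+\delta),p,\beta(p,r_k)-\delta^2),\tau\big).$$

We have $(1-\tau)a(r_k)+\tau a(r_k+\delta)=a(r_{k+1})$. By (3) and induction,

$$\sigma_k(p)\in S(a(r_k)),\qquad\|\sigma_k(p)\|\le\|\sigma(p)\|+k\tau M\le\rho.$$

Thus all the maps $\sigma_k$ are well defined and continuous, and $\sigma_N$ takes its values in $S(a(t))$. Adding the last inequalities in (3), we obtain

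$$\langle p,\sigma_N(p)-\sigma(p)\rangle\ge\frac1\delta\sum_{k=0}^{N-1}(r_{k+1}-r_k)\beta(p,r_k)-\delta(t-s).$$

As $N\to\infty$, the right side converges, uniformly in $p\in B$, to

$$\frac1\delta\int_{t+\delta}^{t+2\delta}h(p,r)\,dr-\frac1\delta\int_{s+\delta}^{s+2\delta}h(p,r)\,dr-\delta(t-s).$$

As $\delta\downarrow0$, this expression converges uniformly to $h(p,t)-h(p,s)$. Choosing first $\delta$ and then $N$, we obtain (6) with $\tilde\sigma=\sigma_N$. □

We can now describe the sections of (VOP).

**Theorem 1** *Assume (A1)–(A3), and suppose that some section is nonempty and bounded. Then the following assertions hold.*

(a) *All sections are compact, $\Omega$ is convex, and $a\mapsto h_{S(a)}(p)$ is concave on $\Omega$ for every $p\in\mathbb R^n$.*

(b) *The defect $\nu(S(a))$ has the same value $\nu_0$ for all $a\in\Omega$. Moreover, $\nu_0\le\nu(S(a))$ for every nonempty section.*

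(c) *For every convex combination $\sum_j\lambda_jx_j$ of points of $K$, there is $x\in K$ such that*

$$f(x)\le\sum_j\lambda_jf(x_j)\qquad\text{and}\qquad\Big\|x-\sum_j\lambda_jx_j\Big\|\le\nu_0 .$$

(d) *Any two nonempty sections satisfy $S(a)+\operatorname{conv}S(b)=S(b)+\operatorname{conv}S(a)$.*

*Proof* (a) Let $S(a)$ be nonempty and bounded. Put $a(r)=a+r\mathbf 1$ and

$$t^*=\sup\{r\ge0:S(a(r))\text{ is bounded}\}.$$

Suppose that $t^*<\infty$. We first show that $S(a(t^*))$ is bounded, which is clear if $t^*=0$. If $0<t<t^*$, then $(a(\cdot),(0,t),D)$ is admissible for every open ball $D$ containing $S(a(t))$. By Lemma 4, $r\mapsto h_{S(a(r))}(p)$ is finite and concave on $(0,t^*)$, and hence bounded above there. Taking for $p$ the coordinate vectors and their negatives, we see that $\bigcup_{r<t^*}S(a(r))$ is bounded. By Remark 1, its closure contains $S(a(t^*))$.

Now choose an open ball $D$ containing $S(a(t^*))$. By Remark 2, $(a(\cdot),(0,T),D)$ is admissible for some $T>t^*$. Let $t\in(t^*,T)$, $x\in S(a(t))$ and $s\in(0,t)$. Apply Lemma 5 to the constant map with value $x$, passing from level $a(t)$ to level $a(s)$. We get a continuous map $\tilde\sigma:B\to S(a(s))$ with

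$$\langle p,x-\tilde\sigma(p)\rangle\le2R+1\quad\text{for all }p\in B.$$

By Lemma 1, $S(a(s))$ meets the closed ball with center $x$ and radius $2R+1$. Letting $s\downarrow0$, we see by compactness that $S(a)$ meets this ball too. Hence $S(a(t))$ is bounded, which contradicts $t>t^*$. Therefore $t^*=\infty$, and all sections are compact.

Next, let $a=\sum_j\lambda_jf(x_j)$ be a convex combination of values of $f$ on $K$. The function $\max_i(f_i-a_i)$ attains its minimum $m$ over $K$ at some point $x$. If $m>0$, then $\sum_j\lambda_j\eta(x_j,x)\in V(x,a+m\mathbf 1)$. Remark 1 then gives a point of $K$ with $f<a+m\mathbf 1$, a contradiction. Thus $S(a)\ne\emptyset$, and it follows that $\Omega$ is convex.

Let $a,b\in\Omega$ and $a(r)=a+r(b-a)$. Choose a bounded open interval $J\supset[0,1]$ with $a(J)\subseteq\Omega$. The sections $S(a(r))$, $r\in J$, all lie in one compact section, and hence in an open ball $D$. Then $(a(\cdot),J,D)$ is admissible and $h(p,r)=h_{S(a(r))}(p)$. Lemma 4 completes the proof of (a).

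(b) For the same triple, (6) with $s=0$ and $t=1$ becomes

$$h_{S(b)}(p)-\langle p,\tilde\sigma(p)\rangle\le h_{S(a)}(p)-\langle p,\sigma(p)\rangle+\varepsilon. \tag{8}$$

Hence $\nu(S(b))\le\nu(S(a))$, and equality follows by symmetry.

If $S(a)$ is any nonempty section, then $a+t\mathbf 1\in\Omega$ for $t>0$. As $t\downarrow0$, the compact sets $S(a+t\mathbf 1)$ decrease to $S(a)$, so they converge to it in the Hausdorff metric. Lemma 2(c) gives $\nu_0\le\nu(S(a))$.

(c) Put $z=\sum_j\lambda_jx_j$ and $a=\sum_j\lambda_jf(x_j)$. By (a), for every $t>0$ and every $p$,

$$h_{S(a+t\mathbf 1)}(p)\ge\sum_j\lambda_jh_{S(f(x_j)+t\mathbf 1)}(p)\ge\langle p,z\rangle .$$

Thus $z\in\operatorname{conv}S(a+t\mathbf 1)$. By (b) and Lemma 2(a), $\operatorname{dist}(z,S(a+t\mathbf 1))\le\nu_0$. Now let $t\downarrow0$.

(d) By the Hausdorff convergence used in (b), it suffices to consider $a,b\in\Omega$. Let $x\in S(a)$, $z\in\operatorname{conv}S(b)$ and $\varepsilon>0$. Take $\tilde\sigma:B\to S(b)$ as in (8), with $\sigma\equiv x$. By Lemma 2(b), there is a continuous map $\hat\sigma:B\to\operatorname{conv}S(a)$ with $\langle p,\hat\sigma(p)\rangle\ge h_{S(a)}(p)-\varepsilon$. Then

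$$\langle p,x+z-\tilde\sigma(p)-\hat\sigma(p)\rangle\le2\varepsilon\quad\text{for all }p\in B .$$

By Lemma 1, $x+z$ is within $2\varepsilon$ of the compact set $S(b)+\operatorname{conv}S(a)$. This proves one inclusion, and the other follows by symmetry. □

**Remark 3** Under the hypotheses of Theorem 1, every efficient solution $\bar x$ satisfies

$$\operatorname{diam}\{x\in K:f(x)=f(\bar x)\}\ge\nu_0 .$$

By part (c), any failure of convexity of $K$ or of an objective makes $\nu_0$ positive. It therefore forces every efficient value to be attained at several points, with a uniform lower bound on the diameter of the set of these points.

## 4 Skew kernels and convexity results

Our main convexity theorem follows from Theorem 1.

**Theorem 2** *Assume (A1)–(A3). Suppose that some section is nonempty, bounded and convex, as is the case when (VOP) has a strict efficient solution. Then $K$ is convex and $f_1,\dots,f_\ell$ are convex on $K$. Furthermore, every function that is locally Lipschitz near $K$ and invex w.r.t. $\eta$ on $K$ is convex on $K$.*

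*Proof* Let $S(a)$ be the given section. By Lemma 2(b) and Theorem 1(b), $\nu_0=0$. Theorem 1(c) then says that every convex combination of points of $K$ lies in $K$ and satisfies Jensen's inequality for $f$.

Let $g$ be another function as in the statement. The vector function $(f,g)$ satisfies (A1)–(A3), and its section at the level $(a,\max_{S(a)}g)$ is $S(a)$. Hence the first part applies to $(f,g)$. □

**Remark 4** The assumptions on $K$ and $\eta$ in [3, Theorem 6] include those in (A1) and (A2), together with Condition C. Thus, if $K$ is closed and a strict efficient solution exists, the invex case of that theorem contains only convex problems. The same applies to any other result whose hypotheses include (A1)–(A3).

The conclusion concerns the functions and not the kernel. For example, $x^2$ is invex on $\mathbb R$ w.r.t. the skew kernel given by $\eta(y,x)=(y^2-x^2)/(2y)$ for $|y|>|x|$ and $\eta(y,x)=0$ for $|y|=|x|$. This kernel violates Condition C, which would require $\eta(0,x+\eta(0,x))=0$.

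To obtain a local criterion, we need one more deformation. For connectedness of sublevel sets of invex functions with arbitrary kernels, under a growth assumption, see [20].

**Lemma 6** *Assume (A1)–(A3). Suppose that $S(a)$ meets an open ball $D$ but not its boundary. For every nonempty compact set $C\subseteq K$ and every $t>0$, there is a continuous map $H:C\times[0,1]\to K$ such that $H(x,0)=x$ for all $x\in C$ and*

$$H(C\times\{1\})\ \cup\ H\big((C\cap S(a))\times[0,1]\big)\ \subseteq\ S(a+t\mathbf 1).$$

*Proof* Put $a(r)=a+r\mathbf 1$. By Remark 2, $(a(\cdot),(0,2s),D)$ is admissible for some $s\in(0,t/2]$. Put $b=a(s)$, and choose $r>s$ with $C\subseteq S(a(r))$.

Since $|h(p,\cdot)|\le R\|p\|$, every supergradient of $h(p,\cdot)$ at $s$ is at most $2R\|p\|/s$. By Lemma 4(b),

$$h_{V(x,b)}(p)\ge-M_0\|p\|\quad\text{for all }x\in S(a(r)),\ p\in\mathbb R^n,$$

where $M_0=2R(r-s)/s$. The point $v$ of least norm in $\operatorname{cl}V(x,b)$ satisfies $-\|v\|^2=h_{V(x,b)}(-v)$, so $\|v\|\le M_0$. Thus $V(x,b)$ contains a vector of norm less than $M=M_0+1$.

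Choose $\Theta>0$ with $e^{-\Theta}(r-s)\le s$, and apply Lemma 3 to

$$Q=\Big\{(x,b,0,-1):x\in S(a(r)),\ \|x\|\le\max_{u\in C}\|u\|+M\Theta\Big\}.$$

Take an integer $N$ with $\tau:=\Theta/N\le\tau_0$. Starting from $C$, perform $N$ times in succession the deformation

$$x\mapsto\Psi((x,b,0,-1),\theta),\qquad0\le\theta\le\tau.$$

By (3), every stage is defined, and points of $S(b)$ stay in $S(b)$ throughout. The final points satisfy

$$f\le b+(1-\tau)^N(r-s)\mathbf 1\le a+2s\mathbf 1.$$

Since $S(a)\subseteq S(b)$ and $2s\le t$, the concatenation is the required map. □

For analytic objectives we use two classical facts about a nonempty compact real analytic set $A\subseteq\mathbb R^n$. First, $A$ is homeomorphic to a finite polyhedron [15], and hence is a retract of one of its neighborhoods. Second, if $A$ has dimension $k$, then its $k$-th homology group with coefficients in $\mathbb Z/2$ is nonzero [5].

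**Theorem 3** *Assume (A1)–(A3). The conclusions of Theorem 2 hold in each of the following cases.*

(a) *The set $K$ is path connected and (VOP) has a strict local efficient solution $\bar x$.*

(b) *$K=\mathbb R^n$, $f$ is real analytic, and $\{x:f(x)=f(\bar x)\}$ is bounded for some efficient solution $\bar x$.*

*Proof* Put $a=f(\bar x)$. By Theorem 2, it suffices to prove that $S(a)=\{\bar x\}$.

(a) Choose an open ball $D$ centered at $\bar x$ with $S(a)\cap\operatorname{cl}D=\{\bar x\}$. By Remark 2, $S(a+t\mathbf 1)$ misses $\operatorname{bd}D$ for some $t>0$.

Suppose that $x'\in S(a)\setminus\{\bar x\}$. Let $C\subseteq K$ be the image of a path from $\bar x$ to $x'$, and take $H$ from Lemma 6. The set

$$H(\{\bar x,x'\}\times[0,1])\cup H(C\times\{1\})$$

is connected and lies in $S(a+t\mathbf 1)$. It contains $\bar x\in D$ and $x'\notin\operatorname{cl}D$, so it meets $\operatorname{bd}D$. This is a contradiction.

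(b) By efficiency, $A=S(a)=\{x:f(x)=a\}$ is a compact analytic set. Let $\pi:U\to A$ be a retraction of an open neighborhood $U$ of $A$. By Theorem 1(a), $S(a+t\mathbf 1)\subseteq U$ for some $t>0$.

Apply Lemma 6 with an open ball $D\supset A$ and $C=\operatorname{cl}D$. On $A\times[0,1]$, the map $\pi\circ H$ is a homotopy from the identity of $A$ to a map that extends to a map from $C$ into $A$. Since $C$ is a ball, $A$ is contractible. By the homological fact above, $A$ has dimension zero. Hence it is a single point. □

**Corollary 1** *Let $K$ be closed and convex, and assume (A1). Consider the program*

$$\text{minimize }f_1(x)\quad\text{subject to }x\in K,\ f_i(x)\le0\quad(i=2,\dots,\ell).$$

*If it has a strict local minimizer, or if its solution set is nonempty, bounded and convex, then the objective and all constraint functions are convex on $K$.*

*Proof* A strict local minimizer of the program is a strict local efficient solution of (VOP), so Theorem 3(a) applies. The solution set is the section $S((m,0,\dots,0))$, where $m$ is the optimal value, so Theorem 2 applies in the second case. □

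We also obtain a convexity criterion in which no kernel appears. In contrast with the criteria in [9,11], it does not presuppose quasiconvexity.

**Corollary 2** *Let $g:\mathbb R^n\to\mathbb R$ be continuously differentiable and have a strict local minimizer. Then $g$ is convex if and only if*

$$g(x)<g(y),\quad\nabla g(y)=\lambda\nabla g(x),\quad\lambda\ge0\qquad\text{imply}\qquad\lambda\ge1. \tag{9}$$

*Proof* Write $\Delta=g(y)-g(x)$. If $g$ is convex, the premises of (9) give $0<\Delta\le\langle\nabla g(y),y-x\rangle\le\lambda\Delta$, so $\lambda\ge1$.

Conversely, assume (9), and let $\Delta>0$. Taking $\lambda=0$ shows that $\nabla g(y)\ne0$. There is a vector $v$ with

$$\langle\nabla g(x),v\rangle\le\Delta=\langle\nabla g(y),v\rangle.$$

This is clear if the two gradients are linearly independent. Otherwise $\nabla g(x)=\mu\nabla g(y)$, where $\mu\le1$ by (9), and we take $v=\Delta\nabla g(y)/\|\nabla g(y)\|^2$.

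Put $\eta(y,x)=v$ and $\eta(x,y)=-v$. On pairs with equal values, put $\eta=0$. Then $g$ is invex w.r.t. the skew kernel $\eta$, and Theorem 3(a) applies. □

The preceding proofs use finite dimensionality. On bounded convex sets, a different argument works in every Banach space, where Definition 2 applies without change.

We use Ekeland's principle [10] in the following form. Let $\phi$ be proper, lower semicontinuous and bounded below on a Banach space, let $\phi(z)$ be finite, and let $\delta>0$. Then some $z_0$ with $\phi(z_0)\le\phi(z)$ minimizes $\phi+\delta\|\cdot-z_0\|$.

**Theorem 4** *Let $K$ be a nonempty bounded convex subset of a real Banach space $X$, either closed or open. Suppose that $K$ is invex w.r.t. a skew map $\eta:K\times K\to X$. Let $g$ be locally Lipschitz near $K$, bounded on $K$ and invex w.r.t. $\eta$ on $K$. Then $g$ is convex on $K$.*

*Proof* We may assume that $0\in K$. Put $d=\operatorname{diam}K$. Since $K$ is invex, $\|\eta(y,x)\|\le d$ for all $x,y\in K$.

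Let $G$ be the supremum of the continuous affine functions that do not exceed $g$ on $K$. It is convex and lower semicontinuous, equals $+\infty$ outside $\operatorname{cl}K$, and satisfies $|G|\le\sup_K|g|$ on $\operatorname{cl}K$.

Suppose that $g$ is not convex. Then $g(z)-G(z)=4m>0$ for some $z\in K$. Choose $\mu\in(0,1)$ close to $1$, and then $\kappa>0$, so that

$$\mu^2G(z)-g(\mu z)<-3m,\qquad(1-\mu^2)\sup_K|g|\le m,\qquad\mu(1+\kappa)<1 .$$

Note that $\mu\operatorname{cl}K\subseteq K$. Let $\delta>0$.

Apply Ekeland's principle to $u\mapsto\mu^2G(u)-g(\mu u)$, extended by $+\infty$ outside $\operatorname{cl}K$, with starting point $z$ and constant $\mu\delta$. We obtain $z_0\in\operatorname{cl}K$, and $y=\mu z_0$ satisfies

$$g(y)>G(z_0)+2m. \tag{10}$$

For $u\in\operatorname{cl}K$, compare $z_0$ with $z_0+t(u-z_0)$, use the convexity of $G$, and let $t\downarrow0$. This gives

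$$0\le\mu\big(G(u)-G(z_0)\big)+(-g)^\circ(y;u-z_0)+\delta\|u-z_0\|.$$

The last two terms are continuous convex functions of $u\in X$. By the sum rule for convex subdifferentials, there are $\zeta\in\partial G(z_0)$ and $\xi\in\partial^cg(y)$ with

$$\|\xi-\mu\zeta\|\le\delta. \tag{11}$$

The affine function $\alpha(u)=G(z_0)+\langle\zeta,u-z_0\rangle$ satisfies $\alpha\le g$ on $K$. Let $c=\inf_K[(1+\kappa)g-\alpha]$. Then $(\alpha+c)/(1+\kappa)\le G$ by the definition of $G$. Evaluation at $z_0$ gives $c\le\kappa G(z_0)$.

Put $\psi=0$ if $K$ is closed. Otherwise put $\psi=-\log(1-\gamma)$, where $\gamma$ is the Minkowski functional of $K$. In both cases $\psi\ge0$, and

$$\psi(x+tv)\le\psi(x)-\log(1-t)\quad\text{if }x,x+v\in K,\ 0\le t<1. \tag{12}$$

For a sufficiently small $\delta'\in(0,\delta]$, the function $\phi=(1+\kappa)g-\alpha+\delta'\psi$ has infimum less than $c+\kappa m$ on $K$. Extended by $+\infty$ outside $K$, it is lower semicontinuous and bounded below. By Ekeland's principle, some $x\in K$ with $\phi(x)<c+\kappa m$ minimizes $\phi+\delta\|\cdot-x\|$. Since $\kappa g\le\phi$, we have $g(x)<G(z_0)+m$. By (10),

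$$\Delta:=g(y)-g(x)>m.$$

Let $v=\eta(y,x)$. Comparing $x$ with $x+tv$ and using (12), we obtain

$$\langle\zeta,v\rangle\le(1+\kappa)g^\circ(x;v)+\delta(1+d)\le(1+\kappa)\Delta+\delta(1+d).$$

Invexity at $y$ and skewness give $\Delta\le\langle\xi,v\rangle$. Together with (11), this yields

$$\Delta\le\mu(1+\kappa)\Delta+\delta(1+2d).$$

Therefore $(1-\mu(1+\kappa))m\le\delta(1+2d)$, which is false for small $\delta$. □

We conclude with examples concerning the hypotheses of Theorem 2. The first shows that the convex section must be bounded.

**Example 1** Let $K=\mathbb R^2$ and $f(x)=x_1^2e^{x_2}$. For $f(x)<f(y)$, put

$$\eta(y,x)=-\eta(x,y)=\big(0,\,1-f(x)/f(y)\big),$$

and put $\eta=0$ on pairs with equal values. Since $\partial f/\partial x_2=f$, the function $f$ is invex w.r.t. $\eta$. The section $S(0)$ is a line, but $f$ is not convex.

Bounded sections alone do not imply convexity, so the constant $\nu_0$ in Theorem 1 can be positive.

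**Example 2** Let $K=\mathbb R^2$, $\varphi(t)=\max\{1-|t|,0\}$ and

$$f(x)=|x_1-\varphi(x_2)|+\max\{|x_2|-1,0\}.$$

This function is Lipschitz with constant $1$ in each variable. For $f(y)>0$, let $e(y)=(0,\operatorname{sgn}y_2)$ if $|y_2|>1$, and $e(y)=(\operatorname{sgn}(y_1-\varphi(y_2)),0)$ otherwise. Then $f^\circ(y;-e(y))=-1$, and $f^\circ(x;e(y))\le1$ for all $x$.

Hence $f$ is invex w.r.t. the skew kernel given by $\eta(y,x)=(f(y)-f(x))e(y)$ for $f(x)<f(y)$ and by $\eta=0$ on pairs with equal values. All sections are bounded, but $S(0)$ is a nonconvex polygonal arc.

Assumption (A2) cannot be omitted.

**Example 3** Let $K=K_1\cup K_2$, where $K_1=[0,2]\times[0,1]$ and $K_2=[0,1]\times[0,2]$, and let $f(x)=x_1+x_2$. Put $\eta(y,x)=y-x$ if $x$ and $y$ lie in a common rectangle $K_j$. On the remaining pairs with equal values, put $\eta=0$.

It remains to treat pairs with $\Delta=f(y)-f(x)>0$ that lie in no common rectangle. Up to an exchange of coordinates, $x_1>1$ and $y_2>1$. The vector

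$$v=(\min\{2-x_1,y_1\},\,1-x_2)$$

satisfies $x+v\in K_1$, $y-v\in K_2$ and $v_1+v_2\ge\Delta$. Put $\eta(y,x)=-\eta(x,y)=\Delta v/(v_1+v_2)$. Then (A1) and (A3) hold and the origin is the unique minimizer, but $K$ is not convex.

Finally, skewness cannot be omitted, and invexity cannot be replaced by pseudoinvexity.

**Example 4** The Rosenbrock function $f(x)=(1-x_1)^2+100(x_2-x_1^2)^2$ on $\mathbb R^2$ is not convex, and its only stationary point is its unique minimizer. As noted in [18], it is invex w.r.t. the kernel

$$\eta(y,x)=\big(y_1-x_1,\ y_2-x_2-(y_1-x_1)^2\big),$$

which is not skew. It is also pseudoinvex w.r.t. the continuous skew kernel

$$\eta(y,x)=\max\{f(y)-f(x),0\}\nabla f(y)-\max\{f(x)-f(y),0\}\nabla f(x).$$

By Theorem 2, there is no skew kernel with respect to which it is invex.

## References

1. Al-Homidan, S., Ansari, Q.H.: Generalized Minty vector variational-like inequalities and vector optimization problems. J. Optim. Theory Appl. **144**, 1–11 (2010)
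2. Alvarez, O., Lasry, J.-M., Lions, P.-L.: Convex viscosity solutions and state constraints. J. Math. Pures Appl. **76**, 265–288 (1997)
3. Ansari, Q.H., Rezaie, M., Zafarani, J.: Generalized vector variational-like inequalities and vector optimization. J. Glob. Optim. **53**, 271–284 (2012)
4. Ben-Israel, A., Mond, B.: What is invexity? J. Austral. Math. Soc. Ser. B **28**, 1–9 (1986)
5. Borel, A., Haefliger, A.: La classe d'homologie fondamentale d'un espace analytique. Bull. Soc. Math. France **89**, 461–513 (1961)
6. Clarke, F.H.: Optimization and Nonsmooth Analysis. SIAM, Philadelphia (1990)
7. Corvellec, J.-N., Degiovanni, M., Marzocchi, M.: Deformation properties for continuous functionals and critical point theory. Topol. Methods Nonlinear Anal. **1**, 151–171 (1993)
8. Craven, B.D., Glover, B.M.: Invex functions and duality. J. Austral. Math. Soc. Ser. A **39**, 1–20 (1985)
9. Crouzeix, J.-P.: Conditions for convexity of quasiconvex functions. Math. Oper. Res. **5**, 120–125 (1980)
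10. Ekeland, I.: On the variational principle. J. Math. Anal. Appl. **47**, 324–353 (1974)
11. Fenchel, W.: Convex Cones, Sets, and Functions. Lecture notes, Princeton University (1953)
12. Giannessi, F.: On Minty variational principle. In: Giannessi, F., Komlósi, S., Rapcsák, T. (eds.) New Trends in Mathematical Programming, pp. 93–99. Kluwer, Dordrecht (1998)
13. Hanson, M.A.: On sufficiency of the Kuhn–Tucker conditions. J. Math. Anal. Appl. **80**, 545–550 (1981)
14. Hartman, P., Stampacchia, G.: On some non-linear elliptic differential-functional equations. Acta Math. **115**, 271–310 (1966)
15. Łojasiewicz, S.: Triangulation of semi-analytic sets. Ann. Scuola Norm. Sup. Pisa **18**, 449–474 (1964)
16. Martínez-Legaz, J.E.: What is invexity with respect to the same η? Taiwanese J. Math. **13**, 753–755 (2009)
17. Mohan, S.R., Neogy, S.K.: On invex sets and preinvex functions. J. Math. Anal. Appl. **189**, 901–908 (1995)
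18. Nishioka, A.: Revisiting invex functions: explicit kernel constructions and characterizations. arXiv:2510.05523 (2025)
19. Rezaie, M., Zafarani, J.: Vector optimization and variational-like inequalities. J. Glob. Optim. **43**, 47–66 (2009)
20. Thoma, V., Shen, Z., He, N.: On the connectedness of sublevel sets in invex optimization. arXiv:2604.12045 (2026)
21. Yang, X.M., Yang, X.Q.: Vector variational-like inequalities with pseudoinvexity. Optimization **55**, 157–170 (2006)
22. Zălinescu, C.: A critical view on invexity. J. Optim. Theory Appl. **162**, 695–704 (2014)
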